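\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\bP}{\overline P}
\newcommand{\bV}{\overline V}
\newcommand{\bg}{\overline g}
\newcommand{\bq}{\overline q}
\newcommand{\pu}{\pi_{\mathrm u}}
\allowdisplaybreaks

\title{Minimax Strong Regret and Violation in Constrained MDPs\\ via Policy Optimization, without Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
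\maketitle

\begin{abstract}
We consider episodic \emph{constrained MDPs} (CMDPs) under \emph{strong} regret and \emph{strong} violation, two metrics in which a good episode cannot offset a bad one. For horizon $L$, states $X$, actions $A$, $m$ constraints, $T$ episodes, and a known Slater margin $\rho>0$, \citet{stradi} gave a policy optimization algorithm with strong regret $\tO(L^3m|X|\sqrt{|A|T}/\rho)$ and strong violation $\tO(L^3m|X|\sqrt{|A|T})$. We reduce both bounds to $\tO(L\sqrt{d|X||A|T})$, plus a term polylogarithmic in $T$. Here $d$ is the smaller of $m$ and the number of successors of a state-action pair. Slater's condition is not needed. For any fixed number of constraints, the bound is minimax optimal in $L$, $|X|$, $|A|$, and $T$ for each of the two metrics, up to logarithmic factors. The algorithm makes at most one exponential-weights update per episode and always plays its current iterate. It treats the reward as one more constraint, whose unknown threshold it finds by Newton-type steps.
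\end{abstract}

\section{Introduction}

A \emph{constrained Markov decision process} (CMDP) \citep{altman} asks for a policy of maximum expected reward among those whose expected costs stay within given budgets. When the CMDP is unknown and is learned over $T$ episodes, the learner pays for lost reward and for exceeded budgets. The \emph{weak} regret and violation add up these differences with their signs. They can be small even if the learner alternates between unsafe and unrewarding policies and never plays a good one. The \emph{strong} metrics add up only positive parts, which rules this out.

\citet{efroni} obtained $\tO(\sqrt T)$ strong regret and violation by solving a linear program over occupancy measures in every episode. \emph{Policy optimization} methods are cheaper, since they only adjust the action distribution at each state. With such a method, \citet{muller} reached $\tO(T^{0.93})$ and \citet{stradi} reached $\tO(\sqrt T)$.

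The latter result settles the exponent of $T$, but it is far from the lower bound $\Omega(L\sqrt{|X||A|T})$ in the other parameters. Its regret is larger by a factor $L^2m\sqrt{|X|}/\rho$, where $\rho$ is the Slater margin. The algorithm also takes $\rho$ as input, so it cannot be run unless a strictly feasible policy exists. This raises the following question:
\begin{center}
\emph{Can \textbf{policy optimization} attain the \textbf{minimax} rate for \textbf{strong} regret and \textbf{strong} violation,\\ assuming only that the CMDP is feasible?}
\end{center}
We show that it can, for any fixed number of constraints. If each state-action pair has at most $\Gamma$ successors, our algorithm bounds both metrics by
\[
\tO\Big(L\sqrt{\min\{m,\Gamma\}\,|X||A|T}+L^3\Gamma|X||A|\Big)
\]
with high probability (Theorem~\ref{thm:main}). Theorem~\ref{thm:lower} gives the lower bound for each metric separately. Table~\ref{tab} compares our bound with earlier ones.

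\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Metrics & Regret & Slater & Work per episode\\
\midrule
\citet{efroni} & strong & $L|X|\sqrt{|A|T}$ & no & linear program\\
\citet{muller} & strong & order $T^{0.93}$ & yes & one policy update\\
\citet{stradi} & strong & $L^3m|X|\sqrt{|A|T}/\rho$ & yes & one policy update\\
\citet{liu}, $m=1$ & weak & $L\sqrt{|X||A|T}$ & no & $\mathrm{poly}(T)$ planning steps\\
Theorem~\ref{thm:main} & strong & $L\sqrt{\min\{m,\Gamma\}|X||A|T}$ & no & one policy update\\
\bottomrule
\end{tabular}
\caption{Leading terms without logarithms, for layers of equal size, so that $\Gamma=\mathcal O(|X|/L)$.}\label{tab}
\end{table}

\section{Related Works}

For unconstrained episodic MDPs, the minimax regret is $\widetilde\Theta(L\sqrt{|X||A|T})$ in our notation \citep{azar,domingues,zhang}. \citet{wu} and \citet{tiapkin25} obtain the optimal dependence on the number of states by policy optimization. For adversarial losses, \citet{li26a} remove a factor $L$ from the policy optimization bound of \citet{luo}, and \citet{li26b} reach the minimax rate. Using one of these as the primal learner of \citet{stradi} does not give our result. Their analysis would still pay $L^2m|X|\sqrt{|A|T}/\rho$ for evaluating the constraints.

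For CMDPs, the closest statistical result is that of \citet{liu}. They obtain $\tO(L\sqrt{|X||A|T})$ weak regret and violation for a single constraint, and leave multiple constraints for future work. In each episode, their algorithm solves an empirical CMDP with a long inner loop and plays the mixture of all inner iterates. Several of their estimates hold episode by episode, so their rate may extend to the strong metrics of these mixtures. They give no guarantee for individual iterates. Factors like our $\min\{m,\Gamma\}$ also occur in multi-objective reinforcement learning \citep{yu21}.

Two other recent results are not comparable with ours. \citet{yu26} obtain $\tO(\sqrt T)$ strong violation by policy optimization in adversarial linear CMDPs without Slater's condition, but their regret is weak. \citet{zuo} use Slater's condition to obtain $\tO(1)$ strong violation, with $\tO(T^{5/6})$ strong regret. Without that condition, Theorem~\ref{thm:lower} excludes violation $o(\sqrt T)$. Section~\ref{sec:comparison} lists the techniques we borrow.

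\section{Preliminaries}

\subsection{Constrained Markov Decision Processes}

We use the loop-free model of \citet{stradi}. The finite state space $X$ is split into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $A$ is a finite action set. A \emph{pair} is $z=(x,a)$ with $x\neq x_L$. If $x\in X_k$, then $P(\cdot|z)$ is a distribution on $X_{k+1}$. We let $\Gamma$ be a known upper bound on the size of its support; $\Gamma=\max_k|X_k|$ is always valid. Each pair has a mean reward $r(z)\in[0,1]$ and mean costs $g_i(z)\in[0,1]$ for $i\in[m]:=\{1,\dots,m\}$, where $m\ge1$. The thresholds $\alpha_i\in[0,L]$ are known.

A policy $\pi$ gives a distribution $\pi(\cdot|x)$ on $A$ at each state, and $\pu$ is the uniform policy. Let $q^\pi(z)$ be the probability that $\pi$ visits $z$, and let $V^\pi(f):=\sum_zq^\pi(z)f(z)$. For a function $h$ on states we write $Ph(z):=\sum_yP(y|z)h(y)$, and likewise for other kernels.

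\subsection{Offline Optimization in CMDPs}

\begin{assumption}[Feasibility]\label{ass}
Some policy $\pi$ satisfies $V^\pi(g_i)\le\alpha_i$ for all $i\in[m]$.
\end{assumption}

Let $\pi^*$ maximize $V^\pi(r)$ among such policies, and put $\OPT:=V^{\pi^*}(r)$. The Slater margin $\rho:=\max_\pi\min_{i\in[m]}(\alpha_i-V^\pi(g_i))$ may be zero. We regard the reward as constraint number $0$, by setting
\[
g_0:=1-r,\qquad \alpha_0:=L-\OPT,\qquad I:=\{0,1,\dots,m\}.
\]
Then $V^{\pi^*}(g_i)\le\alpha_i$ for every $i\in I$. Unlike the other thresholds, $\alpha_0$ is unknown.

\subsection{Online Learning in Episodic CMDPs}

In episode $t\in[T]$ the learner picks a policy $\pi_t$ and follows it from $x_0$. The environment draws reward and cost vectors with entries in $[0,1]$ and means $r,g_1,\dots,g_m$, independently of the past and of the trajectory. Entries drawn in the same episode may be correlated. The learner sees the trajectory and the entries along it, and does not know $P$, $r$, or the $g_i$. The strong regret and the strong violation are
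\[
R_T:=\sum_{t=1}^T[\OPT-V^{\pi_t}(r)]^+,\qquad V_T:=\max_{i\in[m]}\sum_{t=1}^T[V^{\pi_t}(g_i)-\alpha_i]^+ .
\]
Both are at most $\sum_t\gap(\pi_t)$, where $\gap(\pi):=\max_{i\in I}[V^\pi(g_i)-\alpha_i]^+$.

\section{Parameters Estimation}\label{sec:est}

Fix a confidence parameter $\delta\in(0,1)$. Put $D:=|X||A|$, $d:=\min\{m,\Gamma\}$, and
\[
\iota:=\ln\frac{10(m+1)D(T+1)^2}{\delta},\qquad \nu:=\sqrt{T/D}+L^2\Gamma\iota^3,\qquad \epsilon:=\frac{L\iota}{\nu}.
\]
Note that $\iota\ge2+\log_2T$, $\iota\ge\ln((L+1)|A|)$, and $\nu\ge1$.

Let $y_{z,l}$ be the next state at the $l$-th visit to $z$. Let $c_{z,l,i}$ be the $i$-th cost seen at that visit, where cost $0$ is one minus the reward. Let $n_t(z)$ be the number of visits to $z$ before episode $t$, rounded down to an element of $\{0,1,2,4,8,\dots\}$. We say that $z$ is \emph{refreshed} after episode $t$ if $n_{t+1}(z)\ne n_t(z)$. There are at most $D(1+\log_2T)\le D\iota$ refreshes in total.

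With $n=n_t(z)$, the \emph{model} of episode $t$ is
\begin{equation}\label{eq:model}
\bP_t(y|z):=\frac{|\{l\le n:y_{z,l}=y\}|}{n+\nu},\qquad
\bg_{t,i}(z):=\frac{G_{t,i}(z)-\nu L}{n+\nu},\qquad
G_{t,i}(z):=\Big\lfloor\sum_{l\le n}c_{z,l,i}\Big\rfloor .
\end{equation}
The kernel $\bP_t$ is substochastic, and the model describes the following \emph{stopped process}. At $z$, with probability $\nu/(n+\nu)$, the agent pays $-L$ and stops. Otherwise, it pays $G_{t,i}(z)/n\in[0,1]$ and moves according to the empirical transition frequencies. The total payment always lies in $[-L,L]$. Its mean under $\pi$ satisfies
\[
\bV^\pi_{t,i}(x_L)=0,\qquad \bV^\pi_{t,i}(x)=\sum_a\pi(a|x)\big(\bg_{t,i}+\bP_t\bV^\pi_{t,i}\big)(x,a).
\]
We omit the argument when it is $x_0$, and we write $\bq^\pi_t$ for the visit probabilities of the stopped process.

Appendix~\ref{app:conf} defines an event $\mathcal E$ that has probability at least $1-\delta$ under our algorithm, and proves the next two lemmas. The first says that a refresh removes very little mass from the transitions.

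\begin{lemma}\label{lem:mono}
On $\mathcal E$, we have $\sum_y[\bP_t(y|z)-\bP_{t+1}(y|z)]^+\le 1/(L\iota)$ for all $t\in[T]$ and all pairs $z$.
\end{lemma}

The second says that the model is optimistic for $\pi^*$, up to $\epsilon$.

\begin{lemma}\label{lem:opt}
On $\mathcal E$, we have $\bV^{\pi^*}_{t,i}\le\alpha_i+\epsilon$ for all $t\in[T]$ and $i\in I$.
\end{lemma}

\section{A Level-Set Primal-Dual Algorithm}

\subsection{The \texttt{LS-PO} Algorithm}

Given a policy $\pi$, a loss $\ell$ on pairs, and a substochastic kernel $\bP$, set $W(x_L)=0$ and compute, from the last layer to the first,
\begin{equation}\label{eq:up}
Q=\ell+\bP W,\qquad W(x)=-\ln\sum_a\pi(a|x)e^{-Q(x,a)},\qquad \pi'(a|x)=\pi(a|x)e^{W(x)-Q(x,a)}.
\end{equation}
We write $\pi'=\Up(\pi,\ell,\bP)$. Algorithm~\ref{alg}, \emph{level-set policy optimization}, uses this update with the parameters
\[
\eta:=\frac1L\sqrt{\frac{6D\iota}{T}},\qquad B:=L\sqrt{6D\iota T}.
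\]

\begin{algorithm}[h]
\caption{Level-Set Policy Optimization (\texttt{LS-PO})}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $\delta$, $\Gamma$, thresholds $\alpha_1,\dots,\alpha_m$
\State $\pi_1\gets\pu$;\quad $\theta\gets0$;\quad $S\gets0$;\quad $K\gets0$
\For{$t=1,\dots,T$}
\State Play $\pi_t$ and store the feedback
\State $b_{t,0}\gets\theta$;\quad $b_{t,i}\gets\alpha_i$ for $i\in[m]$
\State $i_t\gets\argmax_{i\in I}\big(\bV^{\pi_t}_{t,i}-b_{t,i}\big)$;\quad $F_t\gets\big[\bV^{\pi_t}_{t,i_t}-b_{t,i_t}-\epsilon\big]^+$\label{l:dual}
\State $\pi_t^+\gets\pi_t$
\If{$F_t>0$}
\State $\pi^+_t\gets\Up(\pi_t,\eta\,\bg_{t,i_t},\bP_t)$;\quad $S\gets S+F_t$;\quad $K\gets K+\mathbf 1\{i_t=0\}$\label{l:primal}
\EndIf
\State $\pi_{t+1}\gets\pi_t^+$
\If{$S\ge7B$}
\State $\theta\gets\theta+(S-B)/\max\{1,K\}$;\quad $S\gets0$;\quad $K\gets0$;\quad $\pi_{t+1}\gets\pu$\label{l:level}
\EndIf
\State Build the model of episode $t+1$ by \eqref{eq:model}
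\If{some pair is refreshed}
\State $\pi_{t+1}\gets(L\pi_{t+1}+\pu)/(L+1)$ at every state\label{l:mix}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{level} $\theta$ is a lower estimate of $\alpha_0$. The dual step (Line~\ref{l:dual}) selects the most violated of the $m+1$ constraints. The primal step (Line~\ref{l:primal}) moves the policy against that constraint. If the level were correct, the accumulated excess $S$ could not exceed $B$, which bounds the regret of the primal steps. A large $S$ therefore shows that the level is too low, and it also shows how far the level can safely be raised (Line~\ref{l:level}). The mixing in Line~\ref{l:mix} lets the algorithm keep its policy when the model changes.

An episode needs one forward pass, $m+1$ inner products, and at most one backward pass. This takes $\mathcal O((\Gamma+m)|X||A|)$ arithmetic operations.

\subsection{Algorithm Comparison with \citep{stradi} and Other Works}\label{sec:comparison}

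From \citet{stradi} we take the idea that a best-responding dual player turns an ordinary regret bound into a bound without cancellations. Their multipliers lie in $\{0,(L+1)/\rho\}$, which scales the primal losses by about $Lm/\rho$. Our dual player picks one constraint with weight one, so the losses are not scaled.

Stepping on a violated constraint goes back to \citet{polyak} and was used in CMDPs by \citet{xu}. \citet{kitamura} combine it with bisection on the optimal value. Newton steps on the level, and the geometric argument that counts them, come from level-set methods \citep{lnn,aravkin}. Here each step is read off an online regret bound, and the count has to tolerate a changing, inexact model.

The update \eqref{eq:up} is known \citep{rawlik,neu}, and our analysis of a single step follows \citet{li26a}. The mixing step is that of \citet{herbster}. Optimistic pseudo-transitions appear in \citet{szita} and \citet{tiapkin22}. \citet{lee} showed that a bonus of order $1/n$, optimistic only up to an additive error, is enough for minimax regret.

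Finally, we build on the union bound over count profiles of \citet{zhang}, which \citet{liu} combined with a discretized multiplier. The policies in those works are recomputed from the current model. Ours depend on all past models and on up to $T$ adaptive dual choices, so we have to show that this history can be compressed.

\section{Theoretical Analysis}\label{sec:theory}

We bound in turn the estimation error, the primal regret, and the cost of finding the level. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Results on the Optimistic Model}

\begin{lemma}\label{lem:acc}
On $\mathcal E$, there are numbers $\xi_1,\dots,\xi_T\ge0$ such that $|\bV^{\pi_t}_{s,i}-V^{\pi_t}(g_i)|\le\xi_t$ for all $i\in I$ and $1\le t\le s\le T$, and
\[
\sum_{t=1}^T\xi_t\le110\,L\sqrt{dDT\iota^3}+48\,L^3\Gamma D\iota^4 .
\]
\end{lemma}

Concentration over all policies would give $\Gamma$ in place of $d$. To do better, we use the fact that updates made with the same model commute. Between two refreshes, only the number of updates on each constraint matters. Hence the samples of earlier layers affect the policies at later layers only through a record of $\tO(mD)$ bits. The cost of a union bound over these records is shared among the $D$ pairs.

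\subsection{Primal Algorithm}

The executions of Line~\ref{l:level} cut the episodes into consecutive \emph{stages}. A stage is \emph{complete} if it ends with such an execution. An episode $t$ is \emph{active} if $F_t>0$.

\begin{lemma}\label{lem:primal}
On $\mathcal E$, if $\mathcal U$ is the set of active episodes of a stage, then for all policies $\pi$ simultaneously,
\[
\sum_{s\in\mathcal U}\big(\bV^{\pi_s}_{s,i_s}-\bV^{\pi}_{s,i_s}\big)\le B .
\]
\end{lemma}

The proof tracks a relative-entropy potential. Restarting at each refresh could add $L\ln|A|$ to it every time, which would cost a factor $\sqrt L$ in $B$. With mixing and Lemma~\ref{lem:mono}, a refresh adds at most $2$.

\subsection{Results on the Level Update}

\begin{lemma}\label{lem:level}
On $\mathcal E$, the level never exceeds $\alpha_0$, and $\sum_{t=1}^TF_t\le16B\iota+16\sum_{t=1}^T\xi_t$.
\end{lemma}

This lemma takes the place of the bound on Lagrange multipliers, which is where Slater's condition is normally used. We apply Lemma~\ref{lem:primal} with the policies of earlier stages as comparators. This shows that only $\mathcal O(\log T)$ complete stages can have small estimation error. Every other complete stage is paid for by its own estimation error.

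\subsection{Regret and Violation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\max\{R_T,V_T\}\le\sum_{t=1}^T\gap(\pi_t)\le C\Big(L\sqrt{\min\{m,\Gamma\}\,|X||A|T\iota^3}+L^3\Gamma|X||A|\iota^4\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

Up to logarithms, the first term dominates once $T\ge L^4\Gamma^2|X||A|$. It improves the leading terms of \citet{stradi} by a factor of at least $L^2\sqrt{m|X|}/\rho$ for regret and $L^2\sqrt{m|X|}$ for violation. Nothing is lost for smaller $T$. Indeed, both metrics are at most $LT$, and $\min\{LT,L^3\Gamma D\}\le L^2\sqrt{\Gamma DT}$. So, taking $\Gamma\le|X|$, they are always $\tO(L^2|X|\sqrt{|A|T})$. Since $\rho\le L$, this is within both of their bounds.

The usual hard instances for MDPs \citep{domingues} show that neither metric can be improved, even at the expense of the other.

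\begin{theorem}\label{thm:lower}
Let $|A|\ge2$, and let $h\ge1$ be an integer with $2(h+1)\le L\le|A|^h$ and $T\ge|A|^{h+1}$. For every algorithm there is a feasible CMDP with $m=1$ and $|A|^h\le|X|\le4|A|^h$ on which
\[
\E[R_T]=\E[V_T]\ge\tfrac1{64}L\sqrt{|X||A|T}.
\]
\end{theorem}

Duplicating the constraint extends this to every $m$. Thus Theorem~\ref{thm:main}, with $\delta=1/T$, is minimax optimal up to logarithms when $m$ or $\Gamma$ is bounded and $T$ is large. We do not know whether the factor $\sqrt{\min\{m,\Gamma\}}$ is needed when both grow, and we do not claim that the lower-order term is optimal.

\begin{thebibliography}{99}\small
\bibitem[Altman(1999)]{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall, 1999.
\bibitem[Aravkin et~al.(2019)]{aravkin} A. Aravkin, J. Burke, D. Drusvyatskiy, M. Friedlander, and S. Roy. Level-set methods for convex optimization. \emph{Mathematical Programming}, 2019.
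\bibitem[Azar et~al.(2017)]{azar} M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Cover and Thomas(2006)]{cover} T. Cover and J. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem[Domingues et~al.(2021)]{domingues} O. D. Domingues, P. M\'enard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Efroni et~al.(2020)]{efroni} Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189.
\bibitem[Herbster and Warmuth(1998)]{herbster} M. Herbster and M. Warmuth. Tracking the best expert. \emph{Machine Learning}, 1998.
\bibitem[Kitamura et~al.(2025)]{kitamura} T. Kitamura et al. Near-optimal policy identification in robust constrained Markov decision processes via epigraph form. \emph{ICLR}, 2025.
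\bibitem[Lee and Oh(2025)]{lee} H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025.
\bibitem[Lemar\'echal et~al.(1995)]{lnn} C. Lemar\'echal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. \emph{Mathematical Programming}, 1995.
\bibitem[Li and Tsuchiya(2026a)]{li26a} M. Li and T. Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362.
\bibitem[Li and Tsuchiya(2026b)]{li26b} M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
\bibitem[Liu et~al.(2026)]{liu} C. Liu, Y. Li, and L. F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076.
\bibitem[Luo et~al.(2021)]{luo} H. Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. \emph{NeurIPS}, 2021.
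\bibitem[M\"uller et~al.(2024)]{muller} A. M\"uller, P. Alatur, V. Cevher, G. Ramponi, and N. He. Truly no-regret learning in constrained MDPs. \emph{ICML}, 2024.
\bibitem[Neu et~al.(2017)]{neu} G. Neu, A. Jonsson, and V. G\'omez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798.
\bibitem[Polyak(1967)]{polyak} B. Polyak. A general method for solving extremal problems. \emph{Soviet Mathematics Doklady}, 1967.
\bibitem[Rawlik et~al.(2012)]{rawlik} K. Rawlik, M. Toussaint, and S. Vijayakumar. On stochastic optimal control and reinforcement learning by approximate inference. \emph{RSS}, 2012.
\bibitem[Stradi et~al.(2024)]{stradi} F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Optimal strong regret and violation in constrained MDPs via policy optimization. arXiv:2410.02275.
\bibitem[Szita and L\H{o}rincz(2008)]{szita} I. Szita and A. L\H{o}rincz. The many faces of optimism: A unifying approach. \emph{ICML}, 2008.
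\bibitem[Tiapkin et~al.(2022)]{tiapkin22} D. Tiapkin et al. From Dirichlet to Rubin: Optimistic exploration in RL without bonuses. arXiv:2205.07704.
\bibitem[Tiapkin et~al.(2024)]{tiapkin25} D. Tiapkin, E. Chzhen, and G. Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. arXiv:2407.05704.
\bibitem[Wu et~al.(2021)]{wu} T. Wu, Y. Yang, H. Zhong, L. Wang, S. S. Du, and J. Jiao. Nearly optimal policy optimization with stable at any time guarantee. arXiv:2112.10935.
\bibitem[Xu et~al.(2021)]{xu} T. Xu, Y. Liang, and G. Lan. CRPO: A new approach for safe reinforcement learning with convergence guarantee. \emph{ICML}, 2021.
\bibitem[Yu et~al.(2021)]{yu21} T. Yu, Y. Tian, J. Zhang, and S. Sra. Provably efficient algorithms for multi-objective competitive RL. \emph{ICML}, 2021.
\bibitem[Yu et~al.(2026)]{yu26} K. Yu, H. Wei, and D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927.
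\bibitem[Zhang et~al.(2024)]{zhang} Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
\bibitem[Zuo et~al.(2026)]{zuo} Q. Zuo, Z. Wang, and F. He. FlexDOME: Efficient primal-dual policy optimization with constant strong constraint violation in online CMDPs. arXiv:2602.10917.
\end{thebibliography}

\appendix
\section*{Appendix}
\begin{itemize}
\item Appendix~\ref{app:conf} constructs the event $\mathcal E$ and proves Lemmas~\ref{lem:mono} and~\ref{lem:opt}.
\item Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:theory}.
\item Appendix~\ref{app:tech} states the standard facts (F1)--(F4) used in the proofs.
\end{itemize}

\section{Confidence Intervals}\label{app:conf}

We may suppose that, for each pair $z$, a \emph{stack} $y_{z,1},\dots,y_{z,T}$ of independent draws from $P(\cdot|z)$ is generated in advance, and that the $l$-th visit to $z$ uses $y_{z,l}$. The stacks are independent of each other, of the sampled rewards and costs, and of the learner's randomization. This does not change the law of the interaction. Let $\widehat P_n(\cdot|z)$ be the empirical distribution of the first $n$ entries.

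\subsection{Risk-Sensitive Values}

For a policy $\pi$, an index $i\in I$, and a real $\beta\ne0$, define $v=v^{\pi,i,\beta}$ and $u$ by
\[
v(x_L)=0,\qquad u(z)=g_i(z)+\frac1\beta\ln Pe^{\beta v}(z),\qquad v(x)=\sum_a\pi(a|x)u(x,a).
\]
Both take values in $[0,L]$. Let $Y\in[0,L]$ be the sum of the mean costs $g_i$ along a trajectory of $\pi$. Jensen's inequality and backward induction give $e^{\beta v(x_0)}\le\E e^{\beta Y}$. With $\sigma:=\operatorname{sign}\beta$, (F1) then gives
\begin{equation}\label{eq:risk}
\sigma\big(v(x_0)-V^\pi(g_i)\big)\le|\beta|L^2/8 .
\end{equation}
We measure the transition noise at $z$ by
\[
Z_z(\pi,i,\beta):=\max_{0\le n\le T}\sum_{l\le n}\Big(\beta v(y_{z,l})-\ln Pe^{\beta v}(z)\Big)\ \ge0 .
\]
For a fixed $v$, the exponential of each partial sum has mean one. Hence
\begin{equation}\label{eq:mgf}
\E\,e^{Z_z(\pi,i,\beta)}\le T+1 .
\end{equation}
Finally, for the policies played by Algorithm~\ref{alg}, put
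\[
\beta_0:=\frac{2\iota}{\nu L},\qquad \beta_1:=\frac1L\sqrt{\frac{dD\iota^3}{T}},\qquad Z_z:=\max_{t\in[T],\ i\in I,\ \beta=\pm\beta_1}Z_z(\pi_t,i,\beta).
\]

\subsection{The Played Policies}

\begin{lemma}\label{lem:record}
With probability at least $1-e^{-\iota}$, we have $\sum_zZ_z\le4mD\iota^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: two properties of the update.} The update is \emph{local}: on layers $\ge k$, the policy $\Up(\pi,\ell,\bP)$ depends only on the restrictions of $\pi$, $\ell$, and $\bP$ to those layers. It is also \emph{additive}:
\[
\Up(\pi,0,\bP)=\pi,\qquad \Up\big(\Up(\pi,\ell,\bP),\ell',\bP\big)=\Up(\pi,\ell+\ell',\bP).
\]
To check the second identity, let $(Q,W)$ and $(Q',W')$ belong to the two successive updates. Then $Q+Q'=\ell+\ell'+\bP(W+W')$, and the final policy is $\pi e^{W+W'-Q-Q'}$. This policy sums to one at each state, so $(Q+Q',W+W')$ solves \eqref{eq:up} for $\pi$ and $\ell+\ell'$.

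\emph{Step 2: labels.} Cut $[T]$ into \emph{epochs} after each episode that causes a refresh. Epoch $p$ has a single model, denoted by $(\bP^{(p)},\bg^{(p)}_i)$, and a first policy $\mu_p$, with $\mu_1=\pu$. A \emph{label} is an element $(\chi,w)$ of $\{0,1\}\times\{0,\dots,T\}^I$. There are $\Lambda:=2(T+1)^{m+1}$ labels. Define
\begin{equation}\label{eq:label}
\pi_{p,\chi,w}:=\Up\Big(\mu,\ \eta\sum_{i\in I}w_i\,\bg^{(p)}_i,\ \bP^{(p)}\Big),\qquad\text{where }\mu=\begin{cases}\mu_p&\text{if }\chi=0,\\ \pu&\text{if }\chi=1.\end{cases}
\end{equation}
By additivity, every policy played in epoch $p$ has this form. The bit $\chi$ says whether Line~\ref{l:level} has been executed so far in the epoch. The integer $w_i$ counts the updates on index $i$ since the start of the epoch or the last such execution, whichever is later. For the same reason, if $p$ is not the last epoch, there is a \emph{closing label} $(\chi,w)$ with
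\begin{equation}\label{eq:close}
\mu_{p+1}=(L\pi_{p,\chi,w}+\pu)/(L+1).
\end{equation}

\emph{Step 3: records.} The \emph{record} of a run lists, in order, the refreshes made before episode $T$. Each entry contains the pair $z$ and its $m+1$ new integers $G_{t+1,i}(z)\in\{0,\dots,T\}$. The last entry of each epoch also contains the closing label. We pad the list with blanks to length $\lfloor D\iota\rfloor$. The number of possible values of an entry is at most
\[
D(T+1)^{m+1}(\Lambda+1)+1\le4D(T+1)^{2m+2}\le e^{2m\iota}.
\]
So the deterministic set of records that can occur has at most $e^{2mD\iota^2}$ elements.

Fix an element $\tau$ of this set; we do not condition on its occurrence. It determines the number of epochs, which is at most $T$, and the counts and costs $\bg^{(p)}_i$ of each epoch. For any realization of the stacks, define $\bP^{(p)}$ from these counts by \eqref{eq:model}. Then define policies $\pi^\tau_{p,\chi,w}$ by \eqref{eq:label} and \eqref{eq:close}, using the closing labels in $\tau$. Put
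\[
Z^\tau_z:=\max_{p,\ (\chi,w),\ i\in I,\ \beta=\pm\beta_1}Z_z(\pi^\tau_{p,\chi,w},i,\beta).
\]
Whenever $\tau$ is the record of the run, we have $Z_z\le Z_z^\tau$ for all $z$.

\emph{Step 4: independence.} Let $\mathcal F_k$ be generated by the stacks of the pairs in layers $\ge k$. By locality and induction on $p$, the restriction of each $\pi^\tau_{p,\chi,w}$ to layers $\ge k$ is $\mathcal F_k$-measurable. So are its risk-sensitive values on $X_k$.

For $z$ in layer $k$, the variable $Z^\tau_z$ is therefore a function of the stack of $z$ and of $\mathcal F_{k+1}$-measurable quantities. Given $\mathcal F_{k+1}$, these variables are independent across the pairs of layer $k$. By \eqref{eq:mgf},
\[
\E\big[e^{Z^\tau_z}\mid\mathcal F_{k+1}\big]\le T\Lambda\cdot2(m+1)\cdot(T+1)\le4(m+1)(T+1)^{m+3}\le e^{2m\iota}.
\]
Integrating out layers $0,1,\dots,L-1$ in this order gives $\E\exp(\sum_zZ^\tau_z)\le e^{2mD\iota}$. Now apply Markov's inequality and a union bound over $\tau$. With probability at least $1-e^{-\iota}$, every $\tau$ satisfies
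\[
\sum_zZ_z^\tau\le2mD\iota+2mD\iota^2+\iota\le4mD\iota^2 .\qedhere
\]
\end{proof}

\subsection{The Event $\mathcal E$}

Let $\mathcal E$ be the event that the following hold for all pairs $z$ and all $i\in I$:
\begin{itemize}
\item[(E1)] $n\,\KL(\widehat P_n(\cdot|z)\,\|\,P(\cdot|z))\le\Gamma\iota$ for all $n\in[T]$;
\item[(E2)] $|\sum_{l\le n}c_{z,l,i}-ng_i(z)|\le\sqrt{n\iota/2}$ for all $n$ up to the total number of visits to $z$;
\item[(E3)] $Z_z(\pi^*,i,\beta_0)\le\iota$;
\item[(E4)] $\sum_{t=1}^Tq^{\pi_t}(z)/(n_t(z)+\nu)\le4\iota$;
\item[(E5)] $\sum_{z'}Z_{z'}\le4mD\iota^2$.
\end{itemize}

\begin{lemma}\label{lem:event}
The event $\mathcal E$ has probability at least $1-\delta$. On $\mathcal E$, we have $\sum_z(Z_z+\iota)\le5dD\iota^2$.
\end{lemma}

\begin{proof}
By (F3), (E1) fails with probability at most $DT(T+1)e^{-\iota}$. The costs of an episode are independent of the past and of whether $z$ is visited. So Hoeffding's inequality applies to the first $n$ observations at $z$, and (E2) fails with probability at most $2(m+1)DTe^{-\iota}$. By \eqref{eq:mgf}, (E3) fails with probability at most $(m+1)D(T+1)e^{-\iota}$.

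For (E4), let $\omega_t:=\mathbf 1\{z\text{ is visited in episode }t\}/(n_t(z)+\nu)\in[0,1]$. Let $\E_t$ denote expectation given the earlier episodes, so that $\E_t\omega_t=q^{\pi_t}(z)/(n_t(z)+\nu)$. Since $e^{-\omega}\le1-\omega/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\frac12\E_s\omega_s-\omega_s)$ is a supermartingale. Hence $\sum_t\E_t\omega_t\le2\sum_t\omega_t+2\iota$, except with probability $e^{-\iota}$. At most one visit has $n_t(z)=0$, and at most $2^j$ visits have $n_t(z)=2^j$. Thus $\sum_t\omega_t\le2+\log_2T\le\iota$, and (E4) fails with probability at most $De^{-\iota}$.

Lemma~\ref{lem:record} covers (E5). Each of the five failure probabilities is at most $\delta/5$.

Finally, (F2) and (E1) give $Z_z\le\Gamma\iota$ for every $z$. With (E5), this gives $\sum_zZ_z\le4dD\iota^2$.
\end{proof}

\subsection{Transitions and Costs}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
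Let $n=n_t(z)$ and $n'=n_{t+1}(z)\ge n$. The claim is trivial if $n=0$. Otherwise, since $n/(n+\nu)\le n'/(n'+\nu)$, we have entrywise at $z$
\[
\bP_t-\bP_{t+1}\le\frac{n}{n+\nu}(\widehat P_n-P)+\frac{n'}{n'+\nu}(P-\widehat P_{n'}).
\]
By (E1) and Pinsker's inequality, the positive part of the first term has total mass at most
\[
\frac{n}{n+\nu}\sqrt{\frac{\Gamma\iota}{2n}}\le\frac12\sqrt{\frac{\Gamma\iota}{2\nu}}\le\frac1{2L\iota}.
\]
The same bound holds for the second term.
\end{proof}

We next bound the Bellman residual of $v=v^{\pi,i,\beta}$ in the model of episode $s$. Put $\res(z):=\bg_{s,i}(z)+\bP_sv(z)-u(z)$ and $n=n_s(z)$. By \eqref{eq:model},
\[
(n+\nu)\,\res(z)=\big(G_{s,i}(z)-ng_i(z)\big)+\frac1\beta\sum_{l\le n}\Big(\beta v(y_{z,l})-\ln Pe^{\beta v}(z)\Big)-\nu\big(L+u(z)\big).
\]
We have $\sqrt{n\iota/2}\le n|\beta|/8+\iota/|\beta|$ and $0\le u\le L$. Rounding lowers the cost sum by at most $1\le\nu L$. So (E2) gives
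\begin{equation}\label{eq:res}
\sigma\,\res(z)\le\frac{|\beta|}8+\frac{(Z_z(\pi,i,\beta)+\iota)/|\beta|+\kappa_\sigma\nu L}{n+\nu},\qquad \kappa_{+1}=-1,\quad\kappa_{-1}=3 .
\end{equation}
Subtracting the recursions for $\bV^\pi_{s,i}$ and $v$ also gives
\begin{equation}\label{eq:rec}
\bV^\pi_{s,i}(x)-v(x)=\sum_a\pi(a|x)\Big(\res+\bP_s\big(\bV^\pi_{s,i}-v\big)\Big)(x,a).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Take $\pi=\pi^*$, $\beta=\beta_0$, and $s=t$. Since $2\iota/\beta_0=\nu L$, (E3) and \eqref{eq:res} give $\res\le\beta_0/8$ at every pair. Unrolling \eqref{eq:rec} and applying \eqref{eq:risk},
\[
\bV^{\pi^*}_{t,i}\le v(x_0)+\beta_0L/8\le V^{\pi^*}(g_i)+\beta_0L^2/4\le\alpha_i+\epsilon .\qedhere
\]
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Optimistic Model}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
We first compare $\bP_s$ with $P$. Let $f:X\to[0,2L]$ and $n=n_s(z)\ge1$. Apply (F2) to $f/(2L^2)$, and use $e^y\le1+(1+1/L)y$ for $y\in[0,1/L]$. With (E1), this gives
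\[
\widehat P_nf(z)\le(1+1/L)Pf(z)+2L^2\Gamma\iota/n .
\]
Since $2L^2\Gamma\iota\le\nu L$, it follows that
\begin{equation}\label{eq:transfer}
\bP_sf(z)\le(1+1/L)Pf(z)+\frac{\nu L}{n_s(z)+\nu}.
\end{equation}
This also holds when $n_s(z)=0$, and it holds for all such $f$ at once.

Now fix $t\le s$, $i\in I$, and $\sigma\in\{\pm1\}$. Let $v=v^{\pi_t,i,\sigma\beta_1}$ and $f(x):=[\sigma(\bV^{\pi_t}_{s,i}(x)-v(x))]^+\in[0,2L]$. Combining \eqref{eq:res}, \eqref{eq:rec}, \eqref{eq:transfer}, and $n_s\ge n_t$, we get, with $z=(x,a)$,
\[
f(x)\le\sum_a\pi_t(a|x)\left(\frac{\beta_1}8+\frac{(Z_z+\iota)/\beta_1+4\nu L}{n_t(z)+\nu}+\Big(1+\frac1L\Big)Pf(z)\right).
\]
Unroll this inequality using $(1+1/L)^L\le3$, and add \eqref{eq:risk}. For both signs,
\[
\sigma\big(\bV^{\pi_t}_{s,i}-V^{\pi_t}(g_i)\big)\le\xi_t:=\frac{\beta_1L^2}2+3\sum_zq^{\pi_t}(z)\,\frac{(Z_z+\iota)/\beta_1+4\nu L}{n_t(z)+\nu}.
\]
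By (E4) and Lemma~\ref{lem:event},
\[
\sum_t\xi_t\le\frac{\beta_1L^2T}2+\frac{60\,dD\iota^3}{\beta_1}+48\,\nu LD\iota
\le61L\sqrt{dDT\iota^3}+48L\iota\sqrt{DT}+48L^3\Gamma D\iota^4 .
\]
This is at most the stated bound.
\end{proof}

\subsection{Primal Regret}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
The argument is deterministic given Lemma~\ref{lem:mono}, so $\pi$ may depend on the whole run. All policies of the algorithm have full support. For such a policy $\mu$, define
\[
\phi_\mu(x):=\KL\big(\pi(\cdot|x)\,\|\,\mu(\cdot|x)\big)-\iota,\qquad \Phi_t(\mu):=\sum_{x\ne x_L}\bq^\pi_t(x)\,\phi_\mu(x).
\]
The weights $\bq_t^\pi(x)$ sum to at most $L$. Hence $\Phi_t(\mu)\ge-L\iota$ for every $\mu$. Also, $\Phi_t(\pu)\le0$.

\emph{Effect of an update.} Let $t$ be active, let $i=i_t$, and let $Q,W$ be the functions \eqref{eq:up} computed in Line~\ref{l:primal}. By (F4),
\[
\Phi_t(\pi_t^+)-\Phi_t(\pi_t)=\sum_{x,a}\bq^\pi_t(x,a)\big(Q(x,a)-W(x)\big)=\eta\bV^\pi_{t,i}-W(x_0).
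\]
Let $Y\in[-L,L]$ be the total payment of $\pi_t$ in the stopped process with costs $i$. The number $Q(z)$ is the mean of $\eta$ times the payment at $z$ plus $W$ at the next state, where $W=0$ after stopping. Jensen's inequality and backward induction therefore give $e^{-W(x_0)}\le\E e^{-\eta Y}$. By (F1), $W(x_0)\ge\eta\bV^{\pi_t}_{t,i}-\eta^2L^2/2$. Thus
\begin{equation}\label{eq:step}
\eta\big(\bV^{\pi_t}_{t,i}-\bV^{\pi}_{t,i}\big)\le\Phi_t(\pi_t)-\Phi_t(\pi_t^+)+\eta^2L^2/2 .
\end{equation}
If $t$ is not active, then $\pi_t^+=\pi_t$.

\emph{Effect of a refresh.} Let $t$ and $t+1$ lie in the same stage, and let $k_t$ be the number of pairs refreshed after episode $t$. We claim that
\begin{equation}\label{eq:drift}
\Phi_{t+1}(\pi_{t+1})\le\Phi_t(\pi^+_t)+2k_t .
\end{equation}
If $k_t=0$, the two sides are equal. Otherwise Line~\ref{l:mix} is executed, so $\pi_{t+1}\ge\frac L{L+1}\pi_t^+$ and
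\[
\Phi_t(\pi_{t+1})\le\Phi_t(\pi_t^+)+L\ln(1+1/L)\le\Phi_t(\pi_t^+)+1 .
\]
Moreover, $\pi_{t+1}\ge1/((L+1)|A|)$, so $\phi_{\pi_{t+1}}$ takes values in $[-\iota,0]$. Let $U$ be the value function of $\pi$ for the state cost $\phi_{\pi_{t+1}}$ and the kernel $\bP_t$. Then $-L\iota\le U\le0$ and $U(x_0)=\Phi_t(\pi_{t+1})$. By (F4) for $\bP_{t+1}$, and then by Lemma~\ref{lem:mono},
\begin{align*}
\Phi_{t+1}(\pi_{t+1})-\Phi_t(\pi_{t+1})&=\sum_z\bq^\pi_{t+1}(z)\,(\bP_{t+1}-\bP_t)U(z)\\
&\le L\iota\sum_{z\text{ refreshed}}\ \sum_y\big[\bP_t(y|z)-\bP_{t+1}(y|z)\big]^+\le k_t .
\end{align*}
This proves \eqref{eq:drift}.

\emph{Summation.} A stage starts with $\pu$, and $\sum_tk_t\le D\iota$. Summing \eqref{eq:step} and \eqref{eq:drift} over the stage, and using $L\le D$, gives
\[
\sum_{s\in\mathcal U}\big(\bV^{\pi_s}_{s,i_s}-\bV^{\pi}_{s,i_s}\big)\le\frac{L\iota+2D\iota}{\eta}+\frac{\eta L^2T}2\le\frac{3D\iota}\eta+\frac{\eta L^2T}2=B .\qedhere
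\]
\end{proof}

\subsection{Level Update}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
For stage $j$, let $T_j$ be its length, $\mathcal U_j$ its set of active episodes, and $\theta_j$ its level. Let $S_j$ and $E_j$ be the sums of $F_t$ and of $\xi_t$ over the stage. Let $K_j$ be the number of $t\in\mathcal U_j$ with $i_t=0$. Since $F_t\le L\le B$, every stage has $S_j\le8B$. A complete stage also has $S_j\ge7B$. By Lemma~\ref{lem:primal}, every policy $\pi$ satisfies
\begin{equation}\label{eq:cert}
S_j-B\le\sum_{s\in\mathcal U_j}\big(\bV^\pi_{s,i_s}-b_{s,i_s}-\epsilon\big).
\end{equation}

\emph{The level stays below $\alpha_0$.} Take $\pi=\pi^*$ in \eqref{eq:cert}. Lemma~\ref{lem:opt} gives $S_j-B\le K_j(\alpha_0-\theta_j)$. If stage $j$ is complete, this forces $K_j\ge1$. The increment $\Delta_j:=(S_j-B)/K_j$ then satisfies $\theta_{j+1}=\theta_j+\Delta_j\le\alpha_0$. Since $\theta_1=0\le\alpha_0$, the first claim follows. For complete stages we have also shown that
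\begin{equation}\label{eq:delta}
0<\Delta_j\le L,\qquad K_j\Delta_j\ge6B .
\end{equation}

\emph{Few stages are accurate.} Call a stage \emph{accurate} if it is complete and $2E_j\le B$. Let $j<j'$ be accurate stages, and let $t$ be an episode of stage $j$. For every $s$ in stage $j'$ and every $i\in I$, Lemma~\ref{lem:acc} and the definition of $F_t$ give
\[
\bV^{\pi_t}_{s,i}\le\bV^{\pi_t}_{t,i}+2\xi_t\le b_{t,i}+\epsilon+F_t+2\xi_t .
\]
Here $b_{s,i}=b_{t,i}$ for $i\ge1$, while $b_{s,0}-b_{t,0}=\theta_{j'}-\theta_j\ge\Delta_j$. Applying \eqref{eq:cert} to stage $j'$ with $\pi=\pi_t$ yields
\[
K_{j'}\Delta_{j'}\le T_{j'}(F_t+2\xi_t)-K_{j'}\Delta_j .
\]
Average this over the $T_j$ episodes of stage $j$, and use $S_j+2E_j\le9B$. With \eqref{eq:delta} and the AM--GM inequality, we obtain
\[
9B\,\frac{T_{j'}}{T_j}\ \ge\ K_{j'}(\Delta_j+\Delta_{j'})\ \ge\ \frac{6B}{\Delta_{j'}}\cdot2\sqrt{\Delta_j\Delta_{j'}} .
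\]
That is, $T_{j'}\sqrt{\Delta_{j'}}\ge\frac43\,T_j\sqrt{\Delta_j}$. On the other hand, by \eqref{eq:delta} and $K_j\le T_j$, every complete stage satisfies
\[
\sqrt L\le\sqrt{K_j\Delta_j}\le T_j\sqrt{\Delta_j}\le T\sqrt L .
\]
So there are at most $1+\log_{4/3}T$ accurate stages.

\emph{Summation.} At most one stage is incomplete. Together with the accurate stages, this makes at most $2+\log_{4/3}T\le2\iota$ stages, each with $S_j\le8B$. Every other stage has $S_j\le8B<16E_j$. Hence $\sum_tF_t\le16B\iota+16\sum_t\xi_t$.
\end{proof}

\subsection{Regret and Violation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\mathcal E$, which has probability at least $1-\delta$ by Lemma~\ref{lem:event}. By Lemma~\ref{lem:level}, $b_{t,i}\le\alpha_i$ for all $t$ and all $i\in I$. By Lemma~\ref{lem:acc},
\[
V^{\pi_t}(g_i)-\alpha_i\le\bV^{\pi_t}_{t,i}-b_{t,i}+\xi_t\le F_t+\epsilon+\xi_t .
\]
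The right-hand side is nonnegative and does not depend on $i$, so it bounds $\gap(\pi_t)$. Lemma~\ref{lem:level} then gives
\[
\sum_t\gap(\pi_t)\le16B\iota+\epsilon T+17\sum_t\xi_t .
\]
We have $16B\iota\le40L\sqrt{DT\iota^3}$ and $\epsilon T\le L\iota\sqrt{DT}$. Lemma~\ref{lem:acc} bounds the last term.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Layers $0,\dots,h$ form a complete $|A|$-ary tree with deterministic transitions. Call the $M:=|A|^{h+1}\ge4$ pairs of layer $h$ \emph{arms}. Each of the next $L':=L-h-1\ge L/2$ layers has a good state and a bad state. These form two chains that lead to $x_L$ whatever the actions. Then $|A|^h\le|X|\le2|A|^h+2L'\le4|A|^h$.

The cost $g_1$ is deterministic, equal to $1$ at bad states and $0$ elsewhere. The reward is $r=1-g_1$. Let $\gamma:=\frac18\sqrt{M/T}$ and $\alpha_1:=L'(\frac12-\gamma)$. In instance $z$, arm $z$ enters the good chain with probability $\frac12+\gamma$, and every other arm does so with probability $\frac12$. This instance is feasible, and every policy satisfies
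\[
\OPT-V^\pi(r)=V^\pi(g_1)-\alpha_1=L'\gamma\,(1-q^\pi(z))\ge0 .
\]

Let $\mathbb P_z$ be the law of the interaction in instance $z$. Let $\mathbb P_0$ be its law when all arms have probability $\frac12$ and the algorithm receives the same inputs. Let $N_z$ count the visits to $z$, and choose an arm with $\E_0N_z\le T/M$. By the chain rule,
\[
\KL(\mathbb P_0\|\mathbb P_z)=\E_0[N_z]\cdot\tfrac12\ln\frac1{1-4\gamma^2}\le\frac{4\gamma^2T}M=\frac1{16}.
\]
Pinsker's inequality gives $\E_zN_z\le T/M+T/4\le T/2$. Therefore
\[
\E_zR_T=\E_zV_T\ge L'\gamma T/2\ge L\sqrt{MT}/32\ge L\sqrt{|X||A|T}/64 .\qedhere
\]
\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{itemize}
\item[(F1)] \emph{Hoeffding's lemma.} If $Y$ lies in an interval of length $c$, then $\ln\E e^{\beta Y}\le\beta\,\E Y+\beta^2c^2/8$ for all real $\beta$.
\item[(F2)] \emph{Donsker--Varadhan and Pinsker inequalities.} For distributions $p',p$ on a finite set and any real function $f$,
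\[
\E_{p'}f\le\ln\E_pe^f+\KL(p'\|p),\qquad \tfrac12\|p'-p\|_1\le\sqrt{\KL(p'\|p)/2}.
\]
\item[(F3)] \emph{Method of types} \citep[Theorem 11.2.1]{cover}. Let $\widehat p_n$ be the empirical distribution of $n$ independent draws from a distribution $p$ supported on at most $\Gamma$ points. Then $\mathbb P[n\,\KL(\widehat p_n\|p)>c]\le(n+1)^\Gamma e^{-c}$ for all $c>0$.
\item[(F4)] \emph{Flow identity.} Let $\bq$ be the visit probabilities of a policy under a layered substochastic kernel $\bP$. If $W(x_L)=0$, then
\[
\sum_{x,a}\bq(x,a)\big(\bP W(x,a)-W(x)\big)=-W(x_0).
\]
This follows from $\bq(x_0)=1$ and $\bq(y)=\sum_z\bq(z)\bP(y|z)$ for $y\ne x_0$.
\end{itemize}

\end{document}
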